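# ON THE ROLE OF SOC-CONCAVITY IN INTERIOR PROXIMAL-LIKE ALGORITHMS FOR CONVEX SYMMETRIC CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior proximal-like algorithm of Pan and Chen for convex second-order cone (SOC) programs uses a reversed Bregman distance with kernel $\phi$. Its analysis rests on two conditions that make the subproblems convex, one of which is the SOC-concavity of $\phi'$. We ask whether convergence needs them. We work on symmetric cones, and convergence means convergence of the objective values along bounded sequences of iterates. The approximate algorithm converges as soon as $\phi'''$ is asymptotic at $0$ to the second derivative of a matrix concave function of suitable order. For asymptotically self-similar kernels, this concavity is also necessary for convergence on all cones of that order. In particular, if $\phi'''(t)\sim-ct^{-p-1}$ with $c,p>0$, the approximate algorithm converges for every $p$ on polyhedral cones, but on any other symmetric cone if and only if $p\le2$, the exponent of the logarithmic barrier. For the exact algorithm, every kernel of Pan and Chen works on every symmetric cone if the proximal parameters stay away from zero. If they only have a divergent sum, then for one such kernel the exact iterates can converge to a nonoptimal point of a problem with $3\times3$ semidefinite blocks.

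**Key words.** proximal method, reversed Bregman distance, symmetric cone, SOC-concavity, matrix concavity

**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

This paper concerns the convex program

$$\min\ f(\zeta)\quad\text{s.t.}\quad A\zeta+b\in\mathcal K.\tag{1}$$

Here $f$ is closed, proper and convex on $\mathbb R^m$, $A$ is a linear map into a Euclidean Jordan algebra $\mathbb V$, and $\mathcal K$ is the symmetric cone of $\mathbb V$. Examples are orthants, products of second-order cones (SOCs), and the semidefinite cones $\mathbb S^n_+$. Let $\mathcal F^\circ=\{\zeta: A\zeta+b\in\operatorname{int}\mathcal K\}$. We always assume that $\mathcal F^\circ$ meets $\operatorname{dom}f$ and that the optimal value $f_*$ is finite.

By a *kernel* we mean a function $\phi\in C^2(0,\infty)$ with $\phi''>0$ and $\phi''(0^+)=+\infty$. On $\operatorname{int}\mathcal K$ it defines $h(x)=\operatorname{tr}\phi(x)$, the Hessian $H=\nabla^2h$, and the distance

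$$D(x,y)=h(y)-h(x)-\langle\phi'(x),y-x\rangle.$$

Write $x^k=A\zeta^k+b$. Extending a method of Eggermont [7], Pan and Chen [18] introduced for products of SOCs the algorithm

$$\zeta^k\in\operatorname*{argmin}_{\zeta\in\mathcal F^\circ}\ \{f(\zeta)+\mu_k^{-1}D(A\zeta+b,x^{k-1})\},\qquad\mu_k>0,\tag{2}$$

and its approximate version, the APM, which generates points $\zeta^k\in\mathcal F^\circ$ with

$$g^k\in\partial_{\epsilon_k}f(\zeta^k),\qquad\mu_kg^k=A^*H(x^k)(x^{k-1}-x^k).\tag{3}$$

Their class $\Phi$ consists of the kernels that extend continuously to $0$ and satisfy, in their numbering,

- (C.3) $t\phi'(t)-\phi(t)$ is convex;
- (C.4) $\phi'$ is SOC-concave.

For $\phi\in\Phi$ they proved [18, Proposition 5.2(a)] that $f(\zeta^k)\to f_*$ whenever

$$\sigma_k:=\mu_1+\dots+\mu_k\to\infty,\qquad\mu_k^{-1}\sigma_k\epsilon_k\to0.\tag{4}$$

They left open the extension to symmetric cones, and named the analogue of (C.4) as the main obstacle.

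Conditions (C.3) and (C.4) make $D(\cdot,y)$ convex. Convexity of the distance in the variable being minimized is also built into the theories of Iusem, Svaiter and Teboulle [12] and of Auslender and Teboulle [1]. Bauschke, Combettes and Noll [2] study the map (2) under joint convexity. The symmetric cone method of [5] uses the opposite order of arguments, where convexity is automatic. Without convexity, there are results on local regularity and stationarity [15] and on monotone decrease of the objective [16], but these do not give convergence to the optimal value. So is SOC-concavity a requirement of the algorithm, or only of its proof? To our knowledge this has not been asked.

Say that $\phi$ is *convergent on $\mathcal K$* if $f(\zeta^k)\to f_*$ for every problem (1) over $\mathcal K$ and every **bounded** sequence satisfying (3) and (4). Boundedness is not assumed in [18]. We assume it because we impose nothing on the growth of $\phi$ at infinity. It holds, for instance, if the solution set is nonempty and bounded and $\sum\epsilon_k<\infty$. Our answer has three parts.

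1. *Only the behavior of the kernel at $0$ needs to be controlled.* Condition (C.3) can be dropped, and (C.4) can be replaced by an asymptotic condition on $\phi'''$ (Proposition 5.1). Every $C^3$ kernel that is bounded near $0$ and given there by an exp-log formula is convergent on every symmetric cone.
2. *At $0$, concavity is needed.* For asymptotically self-similar kernels we obtain a necessary and sufficient condition (Corollary 5.1). If $\phi'''\sim-ct^{-p-1}$, then $\phi$ is convergent on a nonpolyhedral symmetric cone exactly when $p\le2$.
3. *Whether $\Phi$ extends to symmetric cones depends on the parameters.* For bounded sequences of the exact algorithm (2), it does if $\inf\mu_k>0$, and then (C.4) is not used. It does not if one only assumes $\sigma_k\to\infty$ (Corollary 6.1).

Section 2 collects facts on Jordan algebras and matrix concavity. Section 3 introduces the kernels, and section 4 studies their distances. Sections 5 and 6 treat the approximate and the exact algorithm, and section 7 concludes.

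We write $u[a,b]$ and $u[a,b,c]$ for divided differences. They are averages of $u'$ and $u''/2$, respectively, with respect to probability measures that depend only on the nodes. For $R>0$, $U_R$ is the convex set of elements of $\mathbb V$ whose eigenvalues lie in $(0,R)$.

## 2. Preliminaries

The algebraic facts below can be found in [8]. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and denote the unit by $e$ and the quadratic representation by $P$. Then $P(w)\mathcal K\subseteq\mathcal K$ for all $w$. (In [18] the trace counts a one-dimensional block twice, which amounts to repeating that constraint.)

Let $r(\mathcal K)$ be the largest rank of an irreducible factor of $\mathcal K$. Thus $r(\mathcal K)=1$ exactly for polyhedral cones, and $r(\mathcal K)\le2$ exactly for products of SOCs. The three-dimensional SOC is isomorphic to $\mathbb S^2_+$.

Fix a spectral decomposition $x=\sum_i\lambda_ic_i$, with Peirce projections $P_{ij}$. For a real symmetric matrix $M$ put $M\bullet y=\sum_{i\le j}M_{ij}P_{ij}y$. If $M=(a_ia_j)$, then $M\bullet y=P(\sum a_ic_i)y$. By linearity and the identity $\langle P(a)w,w\rangle=\langle P(w)a,a\rangle$,

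$$M\succeq0,\ y\in\mathcal K\ \Longrightarrow\ M\bullet y\in\mathcal K,\qquad\quad\langle M\bullet w,w\rangle=\sum_{i,k}M_{ik}\langle c_i,P(w)c_k\rangle.\tag{5}$$

A scalar function $u$ acts by $u(x)=\sum u(\lambda_i)c_i$. Its *Kraus matrices* are $M^u_k=(u[\lambda_i,\lambda_j,\lambda_k])_{i,j}$.

**Lemma 2.1.** *If $u$ is $C^1$, respectively $C^2$, on $(0,\infty)$, then so is $u(x)$ on $\operatorname{int}\mathcal K$, and respectively*

$$\nabla u(x)w=(u[\lambda_i,\lambda_j])\bullet w,\qquad\nabla^2u(x)[w,w]=2\sum_kM_k^u\bullet P(w)c_k.\tag{6}$$

*Proof.* For $u(t)=(t+s)^{-1}$ with $s>0$, both formulas follow from the expansion

$$(y+w)^{-1}=y^{-1}-P(y^{-1})w+P(y^{-1})P(w)y^{-1}+O(\|w\|^3)$$

at $y=x+se$. On a compact subinterval of $(0,\infty)$, the closed span of these functions contains the polynomials (let $s\to\infty$), so their span is dense in $C^1$ and in $C^2$. The right-hand sides of (6) are bounded by multiples of $\max|u'|\,\|w\|$ and $\max|u''|\,\|w\|^2$. Hence the formulas pass to the limit, locally uniformly in $x$. ∎

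**Definition 2.1.** A function $v\in C^2(0,\infty)$ is *$r$-concave* if $M^v_k\preceq0$ for all $\lambda_1,\dots,\lambda_r>0$ and all $k\le r$.

By Kraus's theorem [14], this is matrix concavity of order $r$. We shall use the local criterion of Heinävaara [11] (see also [9]): a function $v\in C^{2r}$ is $r$-concave if and only if

$$\left(\frac{v^{(i+j)}(t)}{(i+j)!}\right)_{i,j=1}^r\preceq0\qquad\text{for all }t>0.\tag{7}$$

The next lemma adapts the arguments of Kraus and of Korányi [13]; see [4, 19] for related characterizations. For $C^2$ functions it identifies SOC-concavity with $2$-concavity.

**Lemma 2.2.** *A function $v\in C^2(0,\infty)$ is $r(\mathcal K)$-concave if and only if $\langle z,v(\cdot)\rangle$ is concave on $\operatorname{int}\mathcal K$ for every $z\in\mathcal K$.*

*Proof.* If $v$ is $r(\mathcal K)$-concave, apply (5) and (6) in each irreducible factor.

Conversely, by the classification of simple algebras, a factor of rank $r$ contains $\mathbb S^r$ as a unital subalgebra. Fix $k$, $a\in\mathbb R^r$ and $\tau>0$. Take $x=\operatorname{diag}(\lambda)$ and $z=\xi\xi^T$, where $\xi_k=\tau$ and $\xi_i=1$ for $i\ne k$. Let $w_{kk}=a_k/\tau$, let $w_{ik}=w_{ki}=a_i$ for $i\ne k$, and let the other entries of $w$ vanish. Then (6) gives

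$$0\ge\langle z,\nabla^2v(x)[w,w]\rangle=2a^TM_k^va+O(\tau^2).$$

Letting $\tau\to0$ completes the proof. ∎

## 3. Classes of kernels

We replace (C.3) and (C.4) by one condition at the origin.

**Definition 3.1.** The class $\Psi_r$ consists of the $C^3$ kernels $\phi$ for which there is an $r$-concave function $v$ with

$$\phi'''(t)=(1+o(1))\,v''(t)\qquad(t\to0^+).$$

**Definition 3.2.** A $C^3$ kernel $\theta$ is *self-similar*, with ratio $\rho\in(0,1)$ and exponent $p>0$, if $\theta''(\rho t)=\rho^{-p}\theta''(t)$ for all $t>0$. A $C^3$ kernel $\phi$ is *asymptotically self-similar with model $\theta$* if $\phi'''=(1+o(1))\theta'''$ as $t\to0^+$.

In the latter case $t^p\theta''$ lies between two positive constants and $t^{p+1}\theta'''$ is bounded. Integration therefore gives $\phi''/\theta''\to1$ at $0$.

*Example 3.1.* A kernel is of *power type $p$* if it has a model with $\theta''=ct^{-p}$. Such a kernel always lies in $\Psi_1$. The function $-(t+s)^{-1}$, $s\ge0$, is concave of every order, and for $0<p<2$ we have

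$$t^{-p}=c_p\int_0^\infty\frac{s^{1-p}}{(t+s)^2}\,ds,\qquad c_p>0.\tag{8}$$

Hence, for $p\le2$, the function $\theta'$ is concave of every order, and $\phi\in\Psi_r$ for all $r$. For $v=\theta'$ and $r=2$, the determinant in (7) is a positive multiple of $2-p$. So $\theta'$ is not $2$-concave when $p>2$.

The four examples of [18] are of power type with $p\le1$. The kernels $-\sqrt t$ and $-\ln t$ violate (C.3) and have $p=3/2$ and $p=2$. The kernel $t\ln t+t^4$ violates (C.4) and has $p=1$. The inverse barrier $1/t$ has $p=3$.

*Example 3.2.* Let $\phi$ be a $C^3$ kernel that is bounded near $0$. Suppose that near $0$ it is built from $t$ and real constants by arithmetic operations, $\exp$ and $\ln$. We show that $\phi\in\Psi_r$ for all $r$.

By Hardy's theorem [10], functions of this kind are monotone and of constant sign near $0$. Put $\ell(t)=-t^3\phi'''(t)$. Since $\phi''(0^+)=\infty$, we have $\ell>0$ near $0$ and $\gamma:=\lim_{t\to0^+}t\ell'/\ell\le2$. Since $\phi$ is bounded, $\ell(0^+)=0$, so $\ell$ increases and $\gamma\ge0$. Choose $t_0$ with $0\le t\ell'/\ell\le5/2$ on $(0,t_0]$. The function

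$$v(t)=-\int_0^{t_0}\frac{\ell'(s)}{t+s}\,ds$$

is concave of every order. As in Karamata's Abelian theorem, integration by parts gives

$$\frac{v''(t)}{\phi'''(t)}=\frac{2\ell(t_0)t^3}{(t+t_0)^3\ell(t)}+6\int_0^{t_0/t}\frac{\ell(ts)}{\ell(t)}\frac{ds}{(1+s)^4}\ \longrightarrow\ 6\int_0^\infty\frac{s^\gamma\,ds}{(1+s)^4}.$$

Here we used $t^3/\ell(t)=O(t^{1/2})$ and the domination $\ell(ts)/\ell(t)\le\max\{1,s^{5/2}\}$. A positive multiple of $v$ satisfies Definition 3.1.

*Example 3.3.* Let $r\ge1$ and $p\in\{3/4,1\}$. Define a self-similar kernel, with $\rho=e^{-2\pi/\omega}$, by

$$\theta''(t)=t^{-p}\big(1+\omega^{-2r}\cos(\omega\ln t)\big).$$

For large $\omega$, the function $u=\theta'$ is $r$-concave but not $(r+1)$-concave.

Indeed, $t^{l+p-1}u^{(l)}(t)$ is a constant independent of $\omega$ plus a sinusoid in $\ln t$ with amplitude asymptotic to $\omega^{l-1-2r}$. For $l\le2r$ this amplitude tends to zero. So the matrix (7) is congruent to a uniformly small perturbation of the corresponding matrix for the pure power at $t=1$. By (8), the latter is minus the Gram matrix of the functions $(-1-s)^{-i}$ for the measure $c_ps^{1-p}(1+s)^{-1}ds$, and is negative definite. For $l=2r+2$ the amplitude tends to infinity. Thus $u^{(2r+2)}$ takes positive values, and (7) fails in order $r+1$.

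The kernel $\theta$ extends continuously to $0$. If $p=3/4$, then $t^p(t\theta'')'=1/4+O(1/\omega)>0$, which is (C.3). Hence $\theta\in\Phi$ when $p=3/4$ and $r\ge2$.

## 4. Properties of the distance-like functions

For any kernel, with $w=x-y$, we have

$$\nabla_xD(x,y)=H(x)w,\qquad D(x,y)=\int_0^1\tau\langle H(y+\tau w)w,w\rangle\,d\tau\ge0.\tag{9}$$

By (6), the eigenvalues of $H(x)$ are averages of $\phi''$ between eigenvalues of $x$. In particular $H\succeq\nu I$ on $U_R$, where $\nu=\inf_{(0,R]}\phi''>0$.

We first show that, for an interior reference point, concavity at the origin bounds the negative curvature of the distance all the way to the boundary.

**Proposition 4.1.** *Let $\phi\in\Psi_{r(\mathcal K)}$, $z\in\operatorname{int}\mathcal K$ and $R>0$. Then $D(\cdot,z)+C\|\cdot\|^2$ is convex on $U_R$ for some $C>0$.*

*Proof.* The statement splits over the factors, so let $\mathcal K$ be irreducible of rank $r$. Put $\alpha=\lambda_{\min}(z)/2$, $\beta=\lambda_{\max}(z)$ and $z'=z-\alpha e$. The eigenvalues of $z'$ lie in $[\alpha,\beta]$, and

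$$D(x,z)=h(z)+\operatorname{tr}\chi(x)-\langle z',\phi'(x)\rangle,\qquad\chi(t)=(t-\alpha)\phi'(t)-\phi(t).\tag{10}$$

Since $\phi'''\le0$ near $0$, the function $\chi''=\phi''+(t-\alpha)\phi'''$ is positive there. So $\chi''$ is bounded below on $(0,R]$, and the Hessian of $\operatorname{tr}\chi$ is bounded below on $U_R$.

For the last term of (10), take $v$ from Definition 3.1 and set $\eta=\alpha/(r\beta)$. There is $C_0$ such that $|\phi'''-v''|\le\eta|v''|+2C_0$ on $(0,R]$. Fix $x\in U_R$ and $k$. Let $E=M_k^{\phi'}-M_k^v$ and $d_i=-(M_k^v)_{ii}$. Because $v''\le0$ and $M^v_k\preceq0$,

$$|E_{ij}|\le\eta|(M_k^v)_{ij}|+C_0\le\eta\sqrt{d_id_j}+C_0.$$

The Cauchy–Schwarz inequality then gives $E\preceq r\operatorname{diag}(\eta d_i+C_0)$.

Put $y=P(w)c_k\in\mathcal K$ and $y_i=\langle c_i,y\rangle\ge0$. By (5),

$$\langle z',M_k^v\bullet y\rangle\le-\alpha\sum_id_iy_i,\qquad\langle z',E\bullet y\rangle\le r\beta\sum_i(\eta d_i+C_0)y_i.$$

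The two right-hand sides add up to $r\beta C_0\operatorname{tr}y$. Since $\sum_k\operatorname{tr}P(w)c_k=\|w\|^2$, formula (6) yields

$$\langle z',\nabla^2\phi'(x)[w,w]\rangle\le2r\beta C_0\|w\|^2.\qquad∎$$

We next describe what happens when concavity fails. In (11) below, each step appears to increase $\langle z,\theta'(\cdot)\rangle$ when judged by the gradient at its end point. Nevertheless, such steps can run in a loop and can move toward the apex.

**Proposition 4.2.** *Let $\theta$ be self-similar with ratio $\rho$, and suppose that $\theta'$ is not $r(\mathcal K_0)$-concave. Put $\mathcal K=\mathcal K_0\times\mathcal K_0\times\mathcal K_0$; if $\theta''=ct^{-p}$, one may instead put $\mathcal K=\mathcal K_0$. Then there are $a,z\in\operatorname{int}\mathcal K$ and a compact set $Q\subset\operatorname{int}\mathcal K$ with the following property. For every $\eta>0$ there are two finite sequences in $Q$, a loop from $a$ to $a$ with at least one step and a descent from $a$ to $\rho a$, whose consecutive terms $y,x$ satisfy*

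$$\|x-y\|\le\eta,\qquad\langle H_\theta(x)(y-x),z\rangle<0.\tag{11}$$

*Proof.* Let $V(x)=\langle z,\theta'(x)\rangle$, so that $\nabla V=H_\theta z\ne0$.

*Step 1.* We find $z$, $a$ and a path $\Gamma$ from $a$ to $\rho a$ such that every $x\in\Gamma$ admits a direction $w$ with

$$\langle\nabla V(x),w\rangle=0,\qquad\nabla^2V(x)[w,w]>0.\tag{12}$$

By Lemma 2.2 there are $z_0\in\mathcal K_0$, $a_0\in\operatorname{int}\mathcal K_0$ and $w_0$ such that $V_0=\langle z_0,\theta'(\cdot)\rangle$ has $\nabla^2V_0(a_0)[w_0,w_0]>0$. After a small perturbation, $z_0$ is interior. By self-similarity the same inequality holds at $\rho a_0$.

In the product case take $z=(z_0,z_0,z_0)$ and $a=(a_0,a_0,a_0)$. Let $\Gamma$ move the three components from $a_0$ to $\rho a_0$ along segments, one at a time. At every point of $\Gamma$, two components lie in $\{a_0,\rho a_0\}$. So $\nabla^2V$ is positive definite on a plane, and this plane contains a nonzero vector orthogonal to $\nabla V$. (That two nonconcave summands destroy quasiconcavity is an idea of Debreu and Koopmans [6].)

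In the power case take $z=z_0$ and $a=a_0$. Homogeneity gives $\nabla^2V(a)a=-p\nabla V(a)$ and $\langle\nabla V(a),a\rangle=c\langle z,a^{1-p}\rangle>0$. Write $w_0=w+sa$ with $w\perp\nabla V(a)$. Then

$$\nabla^2V(a)[w,w]=\nabla^2V(a)[w_0,w_0]+ps^2\langle\nabla V(a),a\rangle>0.$$

By homogeneity, (12) holds along the segment $\Gamma$ from $a$ to $\rho a$.

*Step 2.* Let $Q\subset\operatorname{int}\mathcal K$ be a compact neighborhood of $\Gamma$. Write $y\to x$ if $\langle\nabla V(x),x-y\rangle>0$. This is the second condition in (11), and it is open in $(y,x)$.

Fix $x\in\Gamma$ and $w$ as in (12). For small $t>0$ we have $x\to x+tw$. Put $\hat x=x+tw-\tau\nabla V(x)$, with $\tau>0$ so small that $x\to\hat x$. We also have $\hat x\to x$, because

$$\langle\nabla V(x),x-\hat x\rangle=\tau\|\nabla V(x)\|^2>0.$$

Hence there is an open ball $B_x$ around $x$ such that $x'\to\hat x\to x''$ for all $x',x''\in B_x$. We can arrange that $B_x\cup\{\hat x\}$ lies in $Q$ and has diameter at most $\eta$.

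The sequence $a,\hat a,a$ is a loop. Since $\Gamma$ is connected, a finite chain of overlapping balls $B_x$ joins $a$ to $\rho a$, and this chain gives a descent. ∎

The last result of this section shows that short stationary steps are global minimizers when $p\le1$.

**Lemma 4.1.** *Let $\phi$ be self-similar with exponent $p\le1$, and let $Q\subset\operatorname{int}\mathcal K$ be compact. There is $\eta>0$ such that, if $y\in Q$ and $\|x-y\|\le\eta$, then $x$ is the unique minimizer over $\operatorname{int}\mathcal K$ of*

$$u\mapsto D(u,y)-\langle H(x)(x-y),u-y\rangle.\tag{13}$$

*The same conclusion then holds for the pairs $(\rho^jx,\rho^jy)$, $j\ge0$.*

*Proof.* The Hessian of $D(\cdot,y)$ at $y$ is $H(y)$. So there is $\eta_0>0$ such that, for all $y\in Q$, the closed ball of radius $\eta_0$ around $y$ lies in $\operatorname{int}\mathcal K$ and $D(\cdot,y)$ is strictly convex on it.

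We have $H(u)\succeq c\|u\|^{-p}I$ for some $c>0$. Since $p\le1$, (9) gives $D(u,y)\ge c'\|u-y\|$ outside this ball, with $c'>0$ independent of $y\in Q$. Choose $\eta\le\eta_0$ so small that $\|H(x)(x-y)\|<c'$. Then (13) vanishes at $y$ and is positive outside the ball. On the ball it is strictly convex and has the critical point $x$.

The last claim follows from $D(\rho u,\rho y)=\rho^{2-p}D(u,y)$. ∎

## 5. The approximate algorithm

When $D(\cdot,y)$ is not convex, (3) expresses approximate stationarity for (2), and need not imply approximate global minimality. The next result holds however the stationary points are selected. We write $f_k=f(\zeta^k)$ and $w^k=x^k-x^{k-1}$.

**Proposition 5.1.** *Every $\phi\in\Psi_{r(\mathcal K)}$ is convergent on $\mathcal K$.*

*Proof.* Take a bounded sequence satisfying (3) and (4). Fix $\bar\zeta\in\mathcal F^\circ\cap\operatorname{dom}f$. Put $z=A\bar\zeta+b$, $\bar f=f(\bar\zeta)$ and $W_k=D(x^k,z)\ge0$, and choose $R$ with all $x^k\in U_R$. The $\epsilon_k$-subgradient inequality at $\bar\zeta$ and at $\zeta^{k-1}$ gives, for $k\ge2$,

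$$\mu_k(f_k-\bar f-\epsilon_k)\le\langle H(x^k)w^k,z-x^k\rangle,\tag{14}$$

$$\nu\|w^k\|^2\le\mu_k(f_{k-1}-f_k+\epsilon_k).\tag{15}$$

By (9), the right-hand side of (14) equals $\langle\nabla_xD(x^k,z),x^{k-1}-x^k\rangle$. By Proposition 4.1 it is at most $W_{k-1}-W_k+C\|w^k\|^2$. Add $\sigma_{k-1}/\mu_k$ times (15), as in the summation argument of [18], to get

$$\sigma_k(f_k-\bar f)-\sigma_{k-1}(f_{k-1}-\bar f)\le W_{k-1}-W_k+\sigma_k\epsilon_k+\Big(C-\frac{\nu\sigma_{k-1}}{\mu_k}\Big)\|w^k\|^2.$$

The last term is bounded above. It is positive only if $\sigma_k>(1+\nu/C)\sigma_{k-1}$, which happens for $O(\ln\sigma_n)$ indices $k\le n$. Summation yields

$$\sigma_n(f_n-\bar f)\le O(\ln\sigma_n)+\sum_{k\le n}\sigma_k\epsilon_k=o(\sigma_n),$$

by (4). Thus $\limsup f_n\le f(\bar\zeta)$. By convexity, the infimum of $f$ over $\mathcal F^\circ\cap\operatorname{dom}f$ is $f_*$. ∎

*Remark 5.1.* By Example 3.2, both (C.3) and (C.4) can be deleted for bounded sequences whenever the kernel is $C^3$, bounded near $0$, and given there by an exp-log formula. The proposition also covers $\phi=-\ln t$, for which (3) is an implicit affine scaling step. The explicit affine scaling method can fail on semidefinite programs [17].

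We now turn to necessity.

**Proposition 5.2.** *Let $\phi$ be asymptotically self-similar with model $\theta$, where $\theta$ and $\mathcal K$ are as in Proposition 4.2. Then there are a finite polyhedral convex function $f$ with bounded level sets on $\mathcal K$, and an APM sequence for $\min_{\mathcal K}f$ satisfying (4) and $\sum\epsilon_k<\infty$, such that $x^k\to0$ and $f(0)>f_*$.*

*Proof.* Here $A=I$ and $b=0$. Take a loop and a descent from Proposition 4.2, with $N$ steps in total. For $j=j_0,j_0+1,\dots$ put $\bar\mu_j=\rho^{j(1-p)}$.

*Stage $j$* starts at $\rho^ja$. It runs $\lceil1/\bar\mu_j\rceil$ times through the loop scaled by $\rho^j$, and then once through the descent scaled by $\rho^j$. All its steps use $\mu_k=\bar\mu_j$. Joining the stages defines a sequence $x^k\to0$. The parameters of stage $j$ have a sum between $1$ and $N(1+\bar\mu_j)$. Hence $\sigma_k\to\infty$, and in stage $j$

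$$\sigma_k\le2N(j+1)\max\{1,\bar\mu_j\}.\tag{16}$$

Define $g^k$ by the equation in (3). For a step from $\rho^jy$ to $\rho^jx$,

$$g^k=\rho^{jp}H(\rho^jx)(y-x)\longrightarrow H_\theta(x)(y-x)\qquad(j\to\infty),$$

because $\rho^{jp}\phi''(\rho^jt)\to\theta''(t)$ locally uniformly. Only finitely many pairs $(y,x)$ occur. By (11), there are $L,\delta>0$ such that, for all large $j_0$ and all steps $k$ of stage $j\ge j_0$,

$$\|g^k\|\le L,\qquad\langle g^k,z\rangle\le-\delta,\qquad\|x^{k-1}\|,\|x^k\|\le L\rho^j.\tag{17}$$

Let $G$ be the intersection of a cube containing the ball $\|g\|\le L$ with the half-space $\langle g,z\rangle\le-\delta$. Set

$$f(x)=\max\Big\{\max_{g\in G}\langle g,x\rangle,\ \operatorname{tr}(x-z)-\delta\Big\}.$$

Then $f(0)=0$ and $f(z)=-\delta$, and $f$ has bounded level sets on $\mathcal K$. Since $f\ge\langle g^k,\cdot\rangle$, we have $g^k\in\partial_{\epsilon_k}f(x^k)$ with

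$$\epsilon_k=f(x^k)-\langle g^k,x^k\rangle=O(\rho^j).$$

By (16), $\mu_k^{-1}\sigma_k\epsilon_k=O\big(j\rho^{j\min\{p,1\}}\big)\to0$. The errors of stage $j$ add up to $O(\rho^{j\min\{p,1\}})$, so $\sum\epsilon_k<\infty$. ∎

**Corollary 5.1.** *Let $\phi$ be asymptotically self-similar with model $\theta$.*

(a) *The kernel $\phi$ is convergent on all symmetric cones with $r(\mathcal K)\le r$ if and only if $\theta'$ is $r$-concave. In particular, it is convergent on all products of SOCs if and only if $\theta'$ is SOC-concave.*

(b) *Let $\phi$ be of power type $p$. Then it is convergent on every polyhedral symmetric cone. On any given nonpolyhedral symmetric cone, it is convergent if and only if $p\le2$.*

*Proof.* For (a), use Proposition 5.1 with $v=\theta'$, and Proposition 5.2 with $\mathcal K_0=\mathbb S^r_+$. For (b), use Example 3.1, Proposition 5.1, and Proposition 5.2 with $\mathcal K=\mathcal K_0$. ∎

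Thus the inverse barrier is convergent on every orthant but not on the three-dimensional SOC. In that example $\mu_k$ grows geometrically, as in the implementation in [18], and $\epsilon_k$ decays geometrically.

## 6. The exact algorithm

We first check that (2) makes sense without convexity of the distance.

**Lemma 6.1.** *Let $\phi$ be any kernel. Every solution of (2) satisfies (3) with $\epsilon_k=0$, and*

$$D(x^k,x^{k-1})\le\mu_k(f_{k-1}-f_k).\tag{18}$$

*If the solution set of (1) is nonempty and bounded and $\zeta^0\in\mathcal F^\circ\cap\operatorname{dom}f$, then all subproblems have solutions and the iterates are bounded.*

*Proof.* The first claim follows from the first-order optimality condition and from comparison with $\zeta^{k-1}$.

For the second, the feasible level sets of $f$ are compact. Let $y=x^{k-1}$ and $x=A\zeta+b$ with $\zeta\in\mathcal F^\circ\cap\operatorname{dom}f$, and suppose that $\lambda=\lambda_{\min}(x)<\lambda_{\min}(y)$. By (6) and (9), the derivative of the objective of (2) at $\zeta$ in the direction $\zeta^{k-1}-\zeta$ is at most

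$$f_{k-1}-f_*-\mu_k^{-1}\phi''(\lambda)(\lambda_{\min}(y)-\lambda)^2.$$

This is negative for $\lambda$ below some $\lambda_0\in(0,\lambda_{\min}(y))$. So the minimization may be restricted to the compact set where $\lambda_{\min}(x)\ge\lambda_0$ and $f\le f_{k-1}$. ∎

The next result needs no matrix concavity of the kernel. Part (a) does not even need a third derivative.

**Proposition 6.1.** *Let $\mathcal K$ be any symmetric cone, and let $\{\zeta^k\}$ be a bounded sequence generated by (2). Then $f(\zeta^k)\to f_*$ in each of the following cases:*

(a) *$t\phi''(t)$ has a finite limit as $t\to0^+$, and $\inf\mu_k>0$;*

(b) *$\phi$ is of power type with any exponent $p>0$, $\sup\mu_k<\infty$, and $\sigma_k\to\infty$.*

*Proof.* By (18), $f_k$ is nonincreasing. If the claim fails, there are $\bar\zeta\in\mathcal F^\circ$ and $\delta>0$ with $f_k\ge f(\bar\zeta)+\delta$ for all $k$. Put $z=A\bar\zeta+b$ and $\lambda_z=\lambda_{\min}(z)$. Choose $R$ such that $U_R$ contains $z$ and all $x^k$, and let $B$ be its diameter. By (14),

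$$\delta\mu_k\le\langle H(x^k)w^k,z-x^k\rangle.\tag{19}$$

(a) Let $a=\lim_{t\to0^+}t\phi''(t)$ and $\mu=\inf\mu_k$. For each $\eta>0$ there is $C_\eta$ with

$$|\phi''(t)-a/t|\le\eta/t+C_\eta\qquad\text{on }(0,R].\tag{20}$$

*Case 1: $a=0$.* The eigenvalues of $x_\tau=x^{k-1}+\tau(z-x^{k-1})$ lie in $[\tau\lambda_z,R]$. So $\tau\|H(x_\tau)\|\to0$ as $\tau\to0$, uniformly in $k$. By (9), there is a fixed $t\in(0,1)$ with $D(x_t,x^{k-1})\le\mu\delta t/2$ for all $k$. Using this trial point in (2) gives $f_k\le f_{k-1}-\delta t/2$ for all $k\ge2$, which is impossible.

*Case 2: $a>0$.* Let $H_1$ and $D_1$ belong to the kernel $t\ln t$. The operator $H_1(x)=\int_0^\infty P((x+se)^{-1})\,ds$ preserves $\mathcal K$ and maps $x$ to $e$. Put

$$s^k=H_1(x^k)x^{k-1}\in\mathcal K,\qquad T_k=\langle H_1(x^k)w^k,z-x^k\rangle=\operatorname{tr}(z-w^k)-\langle s^k,z\rangle.$$

Since $\langle s^k,z\rangle\ge\lambda_z\|s^k\|$, there is a constant $C_1>0$ with

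$$\|H_1(x^k)w^k\|=\|e-s^k\|\le C_1-T_k/\lambda_z.$$

The operators $H(x^k)$ and $H_1(x^k)$ are diagonal in the same Peirce decomposition. Hence (19) and (20) give

$$\begin{aligned}\delta\mu_k&\le aT_k+B\eta\|H_1(x^k)w^k\|+BC_\eta\|w^k\|\\&\le(a-B\e,ta/\lambda_z)T_k+B\eta C_1+BC_\eta\|w^k\|.\end{aligned}$$

Fix $\eta$ so that the coefficient $a-B\eta/\lambda_z$ is positive and $B\eta C_1\le\delta\mu/3$. By (15), $\|w^k\|/\mu_k\to0$. Therefore $T_k\ge\delta\mu/(3a)$ for large $k$.

On the other hand, $D_1(x,z)=\operatorname{tr}x-\langle z,\ln x\rangle+\text{const}$ is convex in $x$, by Example 3.1 and Lemma 2.2. So $T_k\le D_1(x^{k-1},z)-D_1(x^k,z)$. Summation contradicts $D_1\ge0$.

(b) By Proposition 5.1 we may assume $q:=p-1>1$. Let $u=\phi'$, and let $C$ denote varying positive constants. On $(0,R]$ we have $u'\ge t^{-q-1}/C$ and $|u''|\le Ct^{-q-2}$. Comparison with the divided differences of $t^{-q}$ and $t^{-1}$ gives, for nodes $\alpha,\beta,\gamma\in(0,R]$,

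$$u[\alpha,\gamma]\ge\frac{\min\{\alpha,\gamma\}^{1-q}}{C\alpha\gamma},\qquad|u[\alpha,\beta,\gamma]|\le\frac{C\min\{\alpha,\beta,\gamma\}^{1-q}}{\alpha\beta\gamma}.$$

If the nodes are at least $\lambda$ and, without loss of generality, $\alpha\le\beta$, it follows that

$$\frac{u[\alpha,\beta,\gamma]^2}{u[\alpha,\gamma]\,u[\beta,\gamma]}\le C\,\frac{\min\{\alpha,\gamma\}^{1-q}\min\{\beta,\gamma\}^{q-1}}{\alpha\beta}\le C\lambda^{-q-1}\le C\lambda^{-2q}.$$

For $x\in U_R$ and $\lambda=\lambda_{\min}(x)$, we therefore have $M^u_k\preceq C\lambda^{-q}\operatorname{diag}(u[\lambda_i,\lambda_k])$.

Put $W=D(\cdot,z)$. The Hessian of $\operatorname{tr}\chi$ in (10) is still bounded below, since $\phi'''<0$ near $0$. By (5), (6) and (10),

$$\nabla^2W(x)\succeq-C\lambda^{-q}H(x)\qquad\text{on }U_R.\tag{21}$$

Moreover,

$$W(x)=h(z)+\sum_i\big[(\lambda_i-\langle c_i,z\rangle)\phi'(\lambda_i)-\phi(\lambda_i)\big].$$

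Each bracket is bounded below, and it is at least $\lambda_i^{-q}/C$ for small $\lambda_i$. Hence $\lambda^{-q}\le C(1+W(x))$.

Apply Taylor's formula to $W$ between $x^k$ and $x^{k-1}$. Use (9), (19), (21) and the concavity of $\lambda_{\min}$. With $W_k=W(x^k)$ and $d_k=D(x^k,x^{k-1})$, this gives

$$W_k+\delta\mu_k\le W_{k-1}+Cd_k(2+W_{k-1}+W_k).$$

By (18) and the boundedness of $\mu_k$, we have $\sum d_k<\infty$. The inequality $(1-Cd_k)(1+W_k)\le(1+Cd_k)(1+W_{k-1})$ then shows that $W_k$ is bounded. Summation gives $\sum\mu_k<\infty$, a contradiction. ∎

Exact minimization does not prevent failure in general. We remove the errors in Proposition 5.2 by adding one slowly moving scalar variable. The curvature of the objective in that variable allows the prescribed gradients to be interpolated by a convex function. Counterexamples built by convex interpolation of a prescribed sequence also appear in [3].

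**Proposition 6.2.** *Let $\phi$ be self-similar with exponent $p\in(1/2,1]$, and suppose that $\phi'$ is not $r(\mathcal K_0)$-concave. Then there are a convex Lipschitz function $f$ with bounded level sets on $(\mathcal K_0)^3\times\mathbb R_+$, a starting point, and parameters with $\sigma_k\to\infty$, such that every subproblem (2) has a unique solution and the iterates converge to a nonoptimal point. If $p=1$, one can take $\mu_k\equiv1$.*

*Proof.* Use the construction of Proposition 5.2 with $\theta=\phi$, choosing the step length $\eta$ from Lemma 4.1. We obtain (16) and (17), with $\mu_k=\bar\mu_j\le1$ and with $N,L,\delta$ independent of $j_0$. By Lemma 4.1, $x^k$ is the unique minimizer of $\mu_k\langle g^k,\cdot\rangle+D(\cdot,x^{k-1})$.

*The extra variable.* Let $0<\nu_1\le\phi''\le\nu_2$ on $[1,2]$, and let $\kappa>0$. Set $\xi_0=2$, and choose $\xi_k\in(1,\xi_{k-1})$ by the intermediate value theorem so that

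$$\phi''(\xi_k)(\xi_{k-1}-\xi_k)=\kappa\mu_k(\xi_k-1).$$

These steps have length at most $\kappa/\nu_1$. For small $\kappa$, Lemma 4.1 on $\mathbb R_+$ shows that $\xi_k$ is the unique minimizer of $\mu_k\kappa(\xi_k-1)\xi+D(\xi,\xi_{k-1})$.

We have $\xi_{k-1}-1=(\xi_k-1)(1+\kappa\mu_k/\phi''(\xi_k))$. Hence $\xi_k\to1$ and $\xi_k-1\ge e^{-\kappa\sigma_k/\nu_1}$. By (16), every step $k$ of stage $j$ satisfies

$$(\xi_{k-1}-\xi_k)^2\ge(\kappa/\nu_2)^2\rho^{2j(1-p)}e^{-4N\kappa(j+1)/\nu_1}.$$

Because $p>1/2$, we may take $\kappa$ so small that $\rho^{2(1-p)}e^{-4N\kappa/\nu_1}>\rho$. Then choose $j_0$ so large that $L^2\rho^{j_0}\le\delta/2$ and

$$\tfrac\kappa2(\xi_{k-1}-\xi_k)^2\ge2L^2\rho^j$$

in every stage $j\ge j_0$. If $k<l$ and step $k+1$ belongs to stage $j$, then $\|x^k-x^l\|\le2L\rho^j$ and $\xi_k-\xi_l\ge\xi_k-\xi_{k+1}$. Consequently

$$L\|x^k-x^l\|\le\tfrac\kappa2(\xi_k-\xi_l)^2\qquad\text{for all }k,l.\tag{22}$$

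*The objective.* For $k\ge1$ define the affine functions

$$\varphi_k(x,\xi)=\langle g^k,x-x^k\rangle+\tfrac\kappa2(\xi-1)^2-\tfrac\kappa2(\xi-\xi_k)^2,$$

and set

$$f(x,\xi)=\max\Big\{\sup_k\varphi_k(x,\xi),\ \operatorname{tr}x+\xi-R\Big\}.$$

Take $R$ so large that the second entry is at most $-\delta$ at $(z,1)$ and at all points $(x^l,\xi_l)$. The function $f$ is convex and Lipschitz, with bounded level sets on the cone.

By (22), $\varphi_k(x^l,\xi_l)\le\frac\kappa2(\xi_l-1)^2$, with equality for $k=l$. Thus $f\ge\varphi_k$, with equality at $(x^k,\xi_k)$. That point uniquely solves the $k$th subproblem with $\varphi_k$ in place of $f$, as shown above. It therefore uniquely solves the subproblem for $f$.

The iterates converge to $(0,1)$, where $f=0$. By (17), however, $\varphi_k(z,1)\le-\delta+L^2\rho^{j_0}\le-\delta/2$ for all $k$. Hence $f_*\le-\delta/2$. ∎

We can now answer the extension problem of [18] for the exact algorithm.

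**Corollary 6.1.**

(a) *For every kernel satisfying (C.3), and in particular for every $\phi\in\Phi$, bounded sequences generated by (2) with $\inf\mu_k>0$ satisfy $f(\zeta^k)\to f_*$ on every symmetric cone.*

(b) *There is $\phi\in\Phi$ for which (2), with $\sigma_k\to\infty$, converges to a nonoptimal point of a convex program over $(\mathbb S^3_+)^3\times\mathbb R_+$.*

(c) *If (C.4) is weakened to ordinary concavity of $\phi'$, the same failure occurs on the product of three three-dimensional SOCs and a half-line.*

(d) *If (C.3) is dropped as well, the failure in (c) occurs with $\mu_k\equiv1$.*

*Proof.* Condition (C.3) says that $t\phi''(t)$ is nondecreasing, so (a) follows from Proposition 6.1(a). For (b), (c) and (d), apply Proposition 6.2 to Example 3.3 with $(r,p)=(2,3/4)$, $(1,3/4)$ and $(1,1)$, respectively, and $\mathcal K_0=\mathbb S^{r+1}_+$. ∎

## 7. Conclusions

For bounded sequences, the convergence of Pan and Chen's method does not require convex subproblems. Matrix concavity of order $r(\mathcal K)$, in an asymptotic form at the origin, is sufficient. For asymptotically self-similar kernels it is also necessary for the APM to converge on all cones of that order. Among power-type kernels the dividing line is the logarithmic barrier, and it is the same on every nonpolyhedral symmetric cone. With exact steps, the class $\Phi$ carries over to symmetric cones when the parameters stay away from zero, but not under the condition $\sigma_k\to\infty$ alone.

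Our necessity result is limited to asymptotically self-similar kernels. We have not decided whether the exact algorithm can fail for power type $p>2$ with unbounded parameters. The positive results concern objective values, and do not address convergence of the whole sequence or the cost of solving nonconvex subproblems.
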